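# A Converse to the von Mises Expansion for Semiparametric Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence function is defined in two ways. It is the derivative of a functional toward a point mass, or it is the summand in a linear expansion of an estimator. Semiparametric theory uses the second definition because its parameters are usually undefined at discrete distributions. We show that the two definitions have the same scope. On any model without atoms, every uniformly asymptotically linear estimator of a bounded parameter is asymptotically equivalent to $T(F_n)$, where $F_n$ is the empirical distribution and $T$ is one functional that does not depend on the sample size. The functional equals the parameter on the model, and its point mass derivative is the influence function of the estimator. The ordinary bootstrap and the infinitesimal jackknife are valid for $T(F_n)$, uniformly over all distributions. On totally bounded models $T$ can be taken weakly continuous. No convergence rate for a first step and no Donsker condition is imposed. Plug-in estimators also attain every polynomial rate slower than root-$n$ that any estimator attains. The representation can fail when the model has atoms.

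## 1 Introduction

Economists often estimate a parameter after first estimating a function. Average derivatives, treatment effects and welfare bounds are obtained in this way. The large sample behavior of such an estimator is summarized by its influence function, and that term has two meanings. For von Mises (1947) and Hampel (1974) the estimator is a fixed functional $T$ evaluated at the empirical distribution $F_n$, and the influence function is the derivative of $T$ toward a point mass. In semiparametric theory the estimator is any sequence of statistics close to a sample average, and the influence function is the summand.

The first description is the more useful one. A single object supplies the estimator, its probability limit, its sensitivity to an observation, its standard error and its bootstrap. Conditions under which it implies the second are classical; see Huber (1981), Fernholz (1983) and Gill (1989).

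The second description has appeared to be much more general. A semiparametric estimator involves a bandwidth or a number of series terms that changes with $n$. Its limit depends on densities or conditional expectations, so it need not be defined at $F_n$ or at a mixture with a point mass. For this reason Ichimura and Newey (2022), building on Newey (1994), differentiate toward smooth distributions and let these approach a point mass afterward. The robust statistics literature has also adopted asymptotic linearity as the definition; see Kohl, Ruckdeschel and Rieder (2010).

We show that the extra generality is only apparent. Suppose the distributions in a model have no atoms, as when one variable is continuously distributed. Then every uniformly asymptotically linear estimator of a bounded parameter is asymptotically equivalent to a plug-in $T(F_n)$. The functional $T$ equals the parameter on the model, satisfies Hampel's formula, and has a von Mises expansion that holds uniformly over all distributions, discrete ones included. The existence of such a $T$ is also sufficient, so the result is a characterization.

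The closest earlier results give parts of a converse. Van der Vaart (1991) showed that a regular estimator forces the parameter to be differentiable along the model. Klaassen (1987) showed that a locally asymptotically linear estimator yields an estimator of its influence function. Beran (1977) constructed an efficient functional for parametric models and evaluated it at a smoothed empirical distribution. Robins et al. (2008), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) go in the other direction, from a smooth functional to an estimator that depends on $n$. None of these represents a general estimator as a plug-in.

The result also bears on the bootstrap. Cattaneo and Jansson (2022) found that several estimators of the average density that are efficient under minimal smoothness have an inconsistent bootstrap, and they studied remedies for that example. Austern and Syrgkanis (2020) and Tang and Westling (2024) give conditions under which a given estimator can be bootstrapped. We show that the conflict between efficiency and the bootstrap can be removed in every model without atoms, by passing to an equivalent estimator.

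The construction applies the original estimator to the *distinct* values in a sample of random size. Retaining distinct units is an old device in survey sampling (Basu, 1958) and in resampling (Rao, Pathak and Koltchinskii, 1997). We combine all sample sizes in a recursion that stops when they disagree. Stopping at a scale set by the distance from the model is the idea behind the extension theorem of Whitney (1934).

The contributions are i) a converse to the von Mises expansion; ii) Hampel's formula, at actual point masses, for semiparametric estimators; iii) an equivalent estimator with a valid bootstrap in every such problem; and iv) a plug-in representation for parameters that have no influence function.

Section 2 states the results and describes their uses. Section 3 studies functionals of distinct values. Section 4 constructs $T$. Section 5 discusses the limits of the results. Appendices contain the remaining proofs.

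## 2 The Plug-in Representation and Its Uses

Let $\mathcal P$ be the set of all Borel distributions on $\mathbb R^r$, and let $W_1,\dots,W_n$ be i.i.d. from $F$. Write $\|u\|_F$ for the $L^2(F)$ norm and $\|G-F\|$ for the total variation norm. Let $\chi(G,F)=\|dG/dF-1\|_F$, taken to be infinite unless $G\ll F$. With $\Delta_w$ the point mass at $w$, let
$$F_{\tau,w}=(1-\tau)F+\tau\Delta_w .$$
A family of functions $u_F$ is *uniformly square integrable* if $\int u_F\,dF=0$ and $\sup_F\int u_F^2\,1(|u_F|>K)\,dF\to0$ as $K\to\infty$.

A model is any subset $\mathcal M$ of $\mathcal P$. The parameter $\theta(F)$ is defined for $F\in\mathcal M$. We take it to be scalar, since vectors can be treated one coordinate at a time.

**Assumption 1:** *No distribution in $\mathcal M$ has an atom.*

**Assumption 2:** *The parameter $\theta$ is bounded on $\mathcal M$, the family $(\psi_F)_{F\in\mathcal M}$ is uniformly square integrable, and*
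$$R_n=\sqrt n\,[\hat\theta_n-\theta(F)]-\frac1{\sqrt n}\sum_{i=1}^n\psi_F(W_i)$$
*converges to zero in probability uniformly over $F\in\mathcal M$.*

The estimator need not be efficient, and $R_n$ may vanish arbitrarily slowly. The next definition collects the properties that the classical theory asks of a functional.

**Definition 1:** *A bounded Borel function $T:\mathcal P\to\mathbb R$ is a von Mises functional, with gradient $(T'_F)_{F\in\mathcal P}$, if this family is uniformly square integrable and the following hold.*

*i) As $n\to\infty$,*
$$\sup_{F\in\mathcal P}\sqrt n\,E_F\Big|T(F_n)-T(F)-\int T'_F\,dF_n\Big|\to0 .$$

*ii) For every $F\in\mathcal P$ and $F$-almost every $w$,*
$$\lim_{\tau\downarrow0}\frac{T(F_{\tau,w})-T(F)}{\tau}=T'_F(w).$$

*iii) Uniformly in $F$ and $G$, as $\chi(G,F)\to0$,*
$$T(G)-T(F)-\int T'_F\,dG=o(\chi(G,F)).$$

**Theorem 1:** *Suppose Assumption 1 holds. An estimator satisfying Assumption 2 for $(\theta,\psi)$ exists if and only if there is a von Mises functional $T$ with*
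$$T(F)=\theta(F),\qquad T'_F=\psi_F\qquad\text{for all }F\in\mathcal M .$$
*Every such estimator then satisfies $\sqrt n\,[\hat\theta_n-T(F_n)]\to0$ in probability, uniformly on $\mathcal M$. If $\mathcal M$ is totally bounded in total variation, $T$ can be chosen weakly continuous on $\mathcal P$.*

The uniformity over $\mathcal P$ is what gives the theorem content. Empirical distributions lie outside $\mathcal M$, so one could try simply to declare $T(F_n)=\hat\theta_n$. But part i) must also hold when the population is itself an empirical distribution, and part ii) must hold at its atoms. The values of $T$ at different discrete distributions are therefore tied to each other and to the values on $\mathcal M$.

### 2.1 Derivatives at Point Masses

Ichimura and Newey (2022) calculate $\psi_F$ in two steps. They differentiate along $(1-\tau)F+\tau H$ for a well behaved $H$, and then shrink $H$ to a point. Part iii) gives their first step for $T$ at every $F$. Part ii) shows that for $T$ the second step can be taken directly:
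$$\psi_F(w)=\frac{d}{d\tau}T\big((1-\tau)F+\tau\Delta_w\big)\Big|_{\tau=0^+}\qquad (F\in\mathcal M,\ F\text{-almost every }w).$$
Thus the failure of Hampel's formula for semiparametric estimators comes from the way the parameter is customarily extended beyond the model. A different extension removes it and leaves the first order behavior on the model unchanged.

Weak continuity is the condition used by Hampel (1971) for qualitative robustness. It also implies that $T(F_n)$ is the limit of $T$ at kernel smoothings of $F_n$ as the bandwidth goes to zero with the data fixed. So a weakly continuous $T$ is determined by its values at smooth densities, and it needs no smoothing of the data.

### 2.2 Standard Errors and the Bootstrap

Let $\sigma(F)=\|T'_F\|_F$. Part ii) applied at $F_n$ shows that $\sigma(F_n)$ is the infinitesimal jackknife of Jaeckel (1972),
$$\sigma(F_n)^2=\frac1n\sum_{i=1}^n\Big[\frac{d}{d\tau}T\big((1-\tau)F_n+\tau\Delta_{W_i}\big)\Big|_{\tau=0^+}\Big]^2 .$$
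Let $\mathcal L_n(F)$ be the law of $\sqrt n\,[T(F_n)-T(F)]$. Then $\mathcal L_n(F_n)$ is the bootstrap distribution of Efron (1979), with $n$ draws made with replacement. Let $d_W$ be the Wasserstein distance of order one.

**Corollary 1:** *For every von Mises functional, uniformly over $F\in\mathcal P$,*
$$d_W\big(\mathcal L_n(F),N(0,\sigma(F)^2)\big)\to0,\qquad E_F|\sigma(F_n)-\sigma(F)|\to0,\qquad E_F\,d_W\big(\mathcal L_n(F_n),\mathcal L_n(F)\big)\to0 .$$

In particular, both methods give confidence intervals for $\theta(F)$ that are uniformly valid over $\{F\in\mathcal M:\sigma(F)\ge\sigma_0\}$ for any $\sigma_0>0$.

**Example 1:** *Average Density.* Let $\theta(F)=\int f^2$, and let $\mathcal M$ be a Hölder ball of order $s>d/4$ of densities on $[0,1]^d$, centered at the uniform density. The U-statistic based on $k$ wavelets has bias $O(k^{-2s/d})$ and a degenerate part of order $\sqrt k/n$ (Bickel and Ritov, 1988; Laurent, 1996). With $k=n^\beta$ and $d/(4s)<\beta<1$, it satisfies Assumption 2 with $\psi_F=2(f-\theta(F))$. When $s<d/2$ this requires $k\gg\sqrt n$, and the ties in a bootstrap sample shift the statistic by an amount of order $k/n\gg n^{-1/2}$. Theorem 1 gives a weakly continuous $T$ for which $T(F_n)$ is efficient and can be bootstrapped, for every $s>d/4$.

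### 2.3 Parameters Without an Influence Function

Part of the construction applies at slower rates, where it gives a finite sample bound.

**Theorem 2:** *Suppose Assumption 1 holds, $0<\alpha\le1/2$, and $|\theta|\le a$ on $\mathcal M$. Suppose there are estimators with $E_F[\hat\theta_n-\theta(F)]^2\le a^2n^{-2\alpha}$ for all $n\ge1$ and $F\in\mathcal M$. Then there is $T:\mathcal P\to\mathbb R$ with $T=\theta$ on $\mathcal M$ and*
$$\sup_{F\in\mathcal P}E_F|T(F_n)-T(F)|\le C\,a\,n^{-\alpha}\qquad\text{for all }n\ge1,$$
*where $C$ is an absolute constant. If $\mathcal M$ is totally bounded in total variation, $T$ can be chosen weakly continuous.*

For instance, the value of a density at a point has no influence function. On the model of Example 1 it is nevertheless the restriction of a weakly continuous functional whose plug-in attains the minimax rate $n^{-s/(2s+d)}$.

## 3 Functionals of the Distinct Values

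From now on $C$ denotes an absolute constant unless it carries a subscript.

A *polynomial* is a functional $P(F)=\int h\,dF^l$ with a bounded Borel kernel $h$. The plug-in $P(F_n)$ evaluates $h$ at tuples with repeated observations, and these are common once $l$ exceeds $\sqrt n$. We need building blocks of order $m$ whose plug-in behaves well for $m$ as large as $n$.

Fix $m\ge1$. Let $L$ be geometric with mean $m$, so that $\pi_m(l)=\Pr(L=l)=m^l/(1+m)^{l+1}$. Draw $L$ independent points from $F$ and let $A$ be the *set* of values drawn. Give the finite sets the Hausdorff metric, with the empty set isolated. For a Borel function $h$ of a finite set with $|h|\le1$, define
$$S(F)=E_F\,h(A)=\sum_{l\ge0}\pi_m(l)\int h(\{w_1,\dots,w_l\})\,dF^l. \tag{3.1}$$
If $h$ is continuous then $S$ is weakly continuous. We bound the response of $S$ to three kinds of change in $F$.

### 3.1 The Empirical Distribution

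Under $F_n$ the draws are indices sampled with replacement, and $h(A)$ depends only on the set of indices drawn. Given its size $l$, that set is uniformly distributed. Hence
$$S(F_n)=\sum_{l=0}^n\pi_{m,n}(l)\,U_{n,l},$$
where $\pi_{m,n}$ is the law of the number of distinct indices and $U_{n,l}$ is the U-statistic with kernel $h(\{w_1,\dots,w_l\})$. By Hoeffding (1948), $U_{n,l}$ has standard deviation at most $\sqrt{l/n}$. The mean of $\pi_{m,n}$ is at most $m$, so $S(F_n)$ has standard deviation at most $\sqrt{m/n}$.

The bias is at most $\sum_l|\pi_{m,n}(l)-\pi_m(l)|$. After $i$ distinct indices have appeared, the probability of stopping before another appears is $q_i=1/[1+m(1-i/n)]\ge q_0$. Therefore
$$\pi_{m,n}(l)=q_l\prod_{i<l}(1-q_i),\qquad \pi_m(l)=q_0(1-q_0)^l .$$
For $i\le n/2$,
$$\frac{1-q_i}{1-q_0}=1-\frac{i/n}{1+m(1-i/n)}\ge1-\frac{2i}{nm}.$$
It follows that $\pi_{m,n}(l)\ge[1-l^2/(nm)]\,\pi_m(l)$ for $l\le n/2$. Since $EL^2=2m^2+m$,
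$$\sum_l[\pi_m(l)-\pi_{m,n}(l)]_+\le\frac{EL^2}{nm}+\Pr(L>n/2)\le\frac{5m}{n}.$$
So the bias is at most $10m/n$.

### 3.2 Smooth Deviations and Point Masses

The Hellinger distance is at most $\chi$, and its square is subadditive over products. Thus $\|G^l-F^l\|\le2\sqrt l\,\chi(G,F)$, which gives $|S(G)-S(F)|\le2\sqrt m\,\chi(G,F)$.

For point masses, let $\mu$ be the exponential law with mean $m$. The draws in (3.1) form a Poisson process with intensity $\lambda F$, where $\lambda\sim\mu$. Let $A_\lambda$ be its set of values given $\lambda$, and put
$$Q_\lambda=E\,h(A_\lambda),\qquad D_\lambda(w)=E\big[h(A_\lambda\cup\{w\})-h(A_\lambda)\big].$$
By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the covariance of $h(A_\lambda)$ with the sum of a function $u$ over the process is $\lambda\int D_\lambda u\,dF$. That sum has variance $\lambda\|u\|_F^2$, so $\|D_\lambda\|_F\le\lambda^{-1/2}$.

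Under $F_{\tau,w}$ the point $w$ is added with probability $1-e^{-\tau\lambda}$, and it does not matter how many times. Hence
$$S(F_{\tau,w})=\int\big[Q_{(1-\tau)\lambda}+(1-e^{-\tau\lambda})D_{(1-\tau)\lambda}(w)\big]\,\mu(d\lambda).$$
The density of $(1-\tau)\lambda$ is at most $(1-\tau)^{-1}$ times that of $\mu$. For $\tau\le1/2$ this gives
$$|S(F_{\tau,w})-S(F)|\le2\tau+\min\{\tau B(w),Z(w)\},$$
where
$$B=4\int\lambda|D_\lambda|\,\mu(d\lambda),\qquad Z=2\int|D_\lambda|\,\mu(d\lambda).$$
Minkowski's inequality gives $\|B\|_F\le4\sqrt m$ and $\|Z\|_F\le4/\sqrt m$. Using $\min\{\tau B,Z\}^2\le\tau BZ$ and $|S|\le1$, we have shown the following.

**Proposition 1:** *Let $S$ be given by (3.1), and let $\xi(G)=|S(G)-S(F)|$. For every $F\in\mathcal P$,*
$$E_F\,\xi(F_n)^2\le C\min\{1,m/n\},\qquad \xi(G)\le C\min\{1,\sqrt m\,\chi(G,F)\},$$
$$\int\sup_{0<\tau\le1/2}\frac{\xi(F_{\tau,w})}{\tau}\,F(dw)\le C\sqrt m,\qquad \int\sup_{0<\tau\le1/2}\frac{\xi(F_{\tau,w})^2}{\tau}\,F(dw)\le C .$$

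## 4 The Functional

We will write $T$ as a series. Each term has a quadratic remainder, with a constant that may be very large. The terms are summable in a seminorm that controls first order changes.

Call a bounded Borel functional $S$ *smooth* if there are functions $S'_F(w)$, bounded in $(F,w)$ and with $\int S'_F\,dF=0$, such that for all $F,G$ and $n$,
$$\Big|S(G)-S(F)-\int S'_F\,dG\Big|\le C_S\|G-F\|^2,\qquad E_F\Big|S(F_n)-S(F)-\int S'_F\,dF_n\Big|\le\frac{C_S}{n}. \tag{4.1}$$
Lemma A1 shows that polynomials and the functionals (3.1) are smooth, and that the operations used below preserve smoothness.

Let $\Lambda(S)$ be the smallest constant such that for all $F,G$ and $n$,
$$E_F|S(F_n)-S(F)|\le\frac{\Lambda(S)}{\sqrt n},\qquad |S(G)-S(F)|\le\Lambda(S)\,\chi(G,F),$$
$$\int\sup_{0<\tau\le1/2}\frac{|S(F_{\tau,w})-S(F)|}{\tau}\,F(dw)\le\Lambda(S).$$
For smooth $S$, taking $dG=(1+\tau S'_F)\,dF$ and letting $\tau\to0$ gives
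$$\|S'_F\|_F\le\Lambda(S). \tag{4.2}$$

### 4.1 A Recursion Across Sample Sizes

Let $\theta$, $a$ and $\alpha$ be as in Theorem 2. Averaging over permutations, we may take the estimators to be symmetric. For a finite set $A$ let $\vartheta(A)$ be $\hat\theta_{|A|}$ evaluated at the elements of $A$, with $\vartheta(\emptyset)=0$. For $i\ge0$ put
$$s_i=a\,8^{-i},\qquad l_i=\big\lceil(2^{10}8^i)^{1/\alpha}\big\rceil,\qquad m_i=256\,l_i .$$
Write $E_{F,i}$ and $\Pr_{F,i}$ for the law of $A$ in Section 3 with $m=m_i$.

For $F\in\mathcal M$ the draws are distinct, by Assumption 1. Also $\Pr(L<l_i)\le1/256$. Chebyshev's inequality on $\{L\ge l_i\}$ then gives
$$\Pr\nolimits_{F,i}\big(|\vartheta(A)-\theta(F)|>s_i/32\big)\le1/128 .$$
We use only the weaker property
$$\Pr\nolimits_{F,i}\big(|\vartheta_i(A)-\theta(F)|>s_i/16\big)\le1/64\qquad(F\in\mathcal M), \tag{4.3}$$
which holds with $\vartheta_i=\vartheta$.

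If $\mathcal M$ is totally bounded, (4.3) also holds with a continuous $\vartheta_i$. Indeed the laws of $A$ then have a finite net of radius $1/256$ in total variation. Continuous functions are dense in measure on a metric space. So there is a continuous $\vartheta_i$ within $s_i/32$ of $\vartheta$, except with probability $1/256$ under each law in the net.

Fix three infinitely differentiable functions:

- an odd $\varphi$ with $\varphi(x)=x$ for $|x|\le2$, $0\le\varphi'\le1$, $|\varphi|\le3$, and $\varphi'(x)=0$ for $|x|\ge4$;
- a nondecreasing $g$ with $g(p)=0$ for $p\le1/64$ and $g(p)=1$ for $p\ge1/32$;
- a nonincreasing $\eta$ with $\eta(z)=1$ for $z\le1$ and $\eta(z)=0$ for $z\ge2$.

For every $F\in\mathcal P$ define
$$u_i(t,F)=E_{F,i}\,\varphi\Big(\frac{\vartheta_i(A)-t}{s_i}\Big),\qquad p_i(t,F)=1-E_{F,i}\,\varphi'\Big(\frac{\vartheta_i(A)-t}{s_i}\Big).$$
Starting from $t_0=0$ and $z_{-1}=0$, let
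$$z_i=2z_{i-1}+g\big(p_i(t_i,F)\big),\qquad t_{i+1}=t_i+s_i\,\eta(z_i)\,u_i(t_i,F). \tag{4.4}$$

Each step moves $t_i$ toward the center of the estimator at the next sample size. The number $p_i$ measures how often that estimator is far from $t_i$. Any evidence of disagreement doubles at each later step, so the recursion soon stops.

On the model it never stops. Let $F\in\mathcal M$, and suppose $z_{i-1}=0$ and $|t_i-\theta(F)|\le s_i$, as holds for $i=0$. Outside the event in (4.3), the argument of $\varphi$ lies in $[-2,2]$. So $p_i\le1/64$ and $z_i=0$. Moreover $t_i-\theta(F)+s_i\varphi(\cdot)$ equals $\vartheta_i-\theta(F)$ outside that event, and is always at most $4s_i$ in absolute value. Hence
$$|t_{i+1}-\theta(F)|\le s_i/16+4s_i/64=s_{i+1}.$$

Lemma A2 shows that the errors at the different steps do not accumulate. Combined with Proposition 1 it gives the next result, whose proof is completed in Appendix A.

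**Proposition 2:** *Under the conditions of Theorem 2, each $t_J$ is smooth, $|t_J|\le4a$ on $\mathcal P$, and $|t_J-\theta|\le s_J$ on $\mathcal M$. For all $F$, $n$ and $J$,*
$$E_F|t_J(F_n)-t_J(F)|\le Can^{-\alpha}.$$
*If $\alpha=1/2$ then $\Lambda(t_J)\le Ca$. If the $\vartheta_i$ are continuous then $t_J$ is weakly continuous.*

Since $|t_{J+1}-t_J|\le3s_J$, the functionals $t_J$ converge uniformly on $\mathcal P$. Their limit proves Theorem 2.

### 4.2 Matching a Polynomial

The limit of $t_J$ need not be differentiable. When the target is a polynomial we can stop at a finite $J$ and correct the remaining error exactly.

**Proposition 3:** *Suppose Assumption 1 holds and $P$ is a polynomial. Suppose that on $\mathcal M$ we have $|P|\le a$ and $\|P'_F\|_F\le a$, and that $P$ has estimators with mean squared error at most $a^2/n$ for all $n$. Then there is a smooth $S$ with $|S|\le7a$, $\Lambda(S)\le Ca$, and*
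$$S(F)=P(F),\qquad S'_F=P'_F\qquad(F\in\mathcal M).$$
*If $\mathcal M$ is totally bounded and $P$ has a continuous kernel, $S$ can be chosen weakly continuous.*

**Proof:** Let $t_J$ be given by Proposition 2 with target $P$ and $\alpha=1/2$. The functional $V(F)=\|P'_F\|_F^2$ is a polynomial, with a continuous kernel if $P$ has one. Put $\kappa=\eta(V/a^2)$ and $\delta=s_J$, and define
$$S=t_J+\kappa\,\delta\,\varphi\Big(\frac{P-t_J}{\delta}\Big).$$
This functional is smooth, is bounded by $7a$, and has the stated continuity.

On $\mathcal M$ we have $\kappa=1$ and $\eta'(V/a^2)=0$, and the argument of $\varphi$ lies in $[-1,1]$. So $S=P$ there, and $S'_F=P'_F$ by the chain rule.

To bound $\Lambda(S)$, write $\Delta$ for the change from $F$ to $G$, and let $\rho=\Delta P-\int P'_F\,dG$. The term $\delta\varphi(\cdot)$ is bounded by $3\delta$, and it changes by at most $\min\{6\delta,|\Delta P|+|\Delta t_J|\}$. Therefore
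$$|\Delta S|\le2|\Delta t_J|+\kappa(F)\Big|\int P'_F\,dG\Big|+\sqrt{6\delta|\rho|}+3\delta|\Delta\kappa| .$$
Consider in turn the three bounds that define $\Lambda$.

- The first term contributes at most $Ca$, by Proposition 2.
- The second contributes at most $\kappa(F)\|P'_F\|_F\le\sqrt2\,a$.
- By (4.1) for $P$ and $\kappa$, the last two contribute at most $C_{P,a}(\sqrt\delta+\delta)$.

The constant $C_{P,a}$ does not depend on $J$. Choose $J$ so large that the last contribution is at most $a$. *Q.E.D.*

### 4.3 Proof of Theorem 1

If $T$ exists, $\hat\theta_n=T(F_n)$ satisfies Assumption 2. Two estimators satisfying Assumption 2 for the same $(\theta,\psi)$ are asymptotically equivalent, uniformly on $\mathcal M$. It remains to construct $T$ from an estimator.

By Lemma B1 there are bounded symmetric statistics $h_n$ and numbers $\rho_n\downarrow0$ such that
$$E_F\Big[h_n-\theta(F)-\int\psi_F\,dF_n\Big]^2\le\frac{\rho_n^2}{n}\qquad(F\in\mathcal M). \tag{4.5}$$
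The $h_n$ can be taken continuous if $\mathcal M$ is totally bounded.

Let $H_n(F)=\int h_n\,dF^n$. The variable in brackets in (4.5) has mean $H_n(F)-\theta(F)$. Its projection on centered sums is $\int(H'_{n,F}-\psi_F)\,dF_n$. Hence on $\mathcal M$,
$$|H_n-\theta|\le\rho_n/\sqrt n,\qquad \|H'_{n,F}-\psi_F\|_F\le\rho_n. \tag{4.6}$$

Choose $n_1<n_2<\cdots$ with $\rho_{n_k}\le2^{-k}$. Estimate $\theta-H_{n_k}$ by zero when $n<n_k$. When $n\ge n_k$, estimate it by $h_n-U_n$, where $U_n$ is the U-statistic with kernel $h_{n_k}$. In the first case the error is at most $2^{-k}/\sqrt n$, by (4.6). In the second it equals
$$\Big[h_n-\theta-\int\psi_F\,dF_n\Big]-\Big[U_n-H_{n_k}-\int\psi_F\,dF_n\Big].$$
The second bracket is a centered U-statistic of order $n_k$ whose kernel has variance at most $4^{-k}/n_k$. Its variance is therefore at most $4^{-k}/n$. So for every $n$ the root mean squared error is at most $2^{1-k}/\sqrt n$.

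Put $P_0=H_{n_1}$, and $P_k=H_{n_{k+1}}-H_{n_k}$ for $k\ge1$. Taking differences of the estimators above and using (4.6), $P_k$ satisfies the conditions of Proposition 3 with $a_k=3\cdot2^{-k}$. The polynomial $P_0$ satisfies them with some finite $a_0$, since $h_n$ estimates $\theta$. Let $S_k$ be the resulting functionals, and define
$$T=\sum_{k\ge0}S_k,\qquad T'_F=\sum_{k\ge0}S'_{k,F}.$$

The first series converges uniformly, so $T$ is bounded and Borel, and is weakly continuous when the $S_k$ are. By (4.2) the second converges in $L^2(F)$, uniformly in $F$, and $F$-almost everywhere. Its partial sums are bounded functions, so $(T'_F)$ is uniformly square integrable. On $\mathcal M$ the partial sums are $H_{n_k}$ and $H'_{n_k,F}$. Thus $T=\theta$ and $T'_F=\psi_F$ there, by (4.6).

For part i) of Definition 1, apply (4.1) to the terms with $k\le K$, and the definition of $\Lambda$ and (4.2) to the others. For a constant $C_K$,
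$$\sqrt n\,E_F\Big|T(F_n)-T(F)-\int T'_F\,dF_n\Big|\le\frac{C_K}{\sqrt n}+2\sum_{k>K}\Lambda(S_k).$$
Let $n\to\infty$ and then $K\to\infty$. Part iii) follows in the same way, because $\|G-F\|\le\chi(G,F)$.

For part ii), each $S_k$ has derivative $S'_{k,F}(w)$ toward every point mass, by (4.1). Also
$$\int\sum_k\sup_{0<\tau\le1/2}\frac{|S_k(F_{\tau,w})-S_k(F)|}{\tau}\,F(dw)\le\sum_k\Lambda(S_k)<\infty .$$
The integrand is thus finite for almost every $w$. At each such $w$ the series can be differentiated term by term, by dominated convergence. *Q.E.D.*

## 5 Extensions and Conclusions

Assumption 1 cannot be dropped.

**Example 2:** *A Model with Atoms.* Let $\mathcal M=\mathcal P$ and $\theta(F)=c(F)^{1/3}$, where $c(F)=\sum_wF(\{w\})^2$. Let $\hat c$ be the fraction of pairs of observations that are tied. Appendix C shows that $\hat c^{1/3}$ satisfies Assumption 2. The only possible $T$ is $\theta$ itself. At a distribution without atoms, $T(F)=0$, $T(F_n)=n^{-1/3}$ and $T(F_{\tau,w})=\tau^{2/3}$. Both the plug-in expansion and Hampel's formula fail.

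Any model can be made to satisfy Assumption 1 by attaching an independent uniform variable to each observation. Theorem 1 then applies to the empirical distribution of the augmented data.

The theorem also goes beyond what Fréchet differentiability can deliver. Take Example 1 with $d/4<s<d/2$, and let $F^0$ be uniform. Divide the cube into at least $2n$, and of order $n$, equal cells. Place a bump with height of order $n^{-s/d}$ in each cell that contains no observation, and subtract the mean. Adding this function to the uniform density gives a member of $\mathcal M$, and shows that
$$\sup_{F\in\mathcal M}\Big|\int\psi_F\,d(F_n-F^0)\Big|\ge c\,n^{-s/d}\gg n^{-1/2}$$
for some $c>0$. So the derivatives of $T$ on $\mathcal M$ cannot be uniformly bounded in any norm for which $F_n-F^0=O_p(n^{-1/2})$.

Three limitations should be noted. First, uniform asymptotic linearity is stronger than the pointwise expansion with local regularity used by Ichimura and Newey (2022), although Theorem 1 shows it is necessary for the conclusion. Second, $T$ is not unique, and its values outside the model need have no economic meaning. Third, the construction proves existence and is not offered as an algorithm. Corollary 1 concerns $T(F_n)$, and says nothing about bootstrapping the original estimator.

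Within these limits, semiparametric estimators belong to the class that von Mises studied. Up to asymptotic equivalence, each is a fixed functional of the empirical distribution, and its influence function is the derivative of that functional at a point mass.

## Appendix A: Smoothness and stability of the recursion

**Lemma A1:** *i) Polynomials and the functionals (3.1) are smooth. ii) A twice continuously differentiable function of finitely many smooth functionals is smooth, with gradient given by the chain rule. iii) If $S$ is smooth, so are $F\mapsto u_i(S(F),F)$ and $F\mapsto p_i(S(F),F)$.*

**Proof:** i) Take a symmetric kernel of order $l$ with $|h|\le1$. Put
$$P'_F(w)=l\Big[\int h(w,\cdot)\,dF^{l-1}-P(F)\Big],$$
which is bounded by $2l$. The second derivative of $P$ along the segment from $F$ to $G$ is at most $l^2\|G-F\|^2$.

For $l\le n$, $P(F_n)$ is within $l^2/n$ of the U-statistic. The U-statistic is within $l/n$ in $L^2$ of its projection $P(F)+\int P'_F\,dF_n$ (Hoeffding, 1948). For $l>n$ the remainder is at most $2+2l\le4l^2/n$. So (4.1) holds with constant $Cl^2$, and these constants are summable against $\pi_m$.

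ii) The remainder of a smooth $S$ is bounded. Hence (4.1) implies that $|S(G)-S(F)|=O(\|G-F\|)$ and $E_F[S(F_n)-S(F)]^2=O(1/n)$, uniformly in $F$ and $G$. A second order Taylor expansion gives the claim.

iii) Let $U$ be $u_i$ or $p_i$. By i), $U(t,\cdot)$ and $\partial_tU(t,\cdot)$ are smooth, with constants that do not depend on $t$. Also $\partial_t^2U$ is bounded. With $t=S(F)$ and $d=S(G)-S(F)$,
$$U(t+d,G)-U(t,F)=[U(t,G)-U(t,F)]+d\,\partial_tU(t,F)+d\,[\partial_tU(t,G)-\partial_tU(t,F)]+O(d^2).$$
The first two terms have expansions of the form (4.1). The others are of second order by the bounds in ii), using the Cauchy–Schwarz inequality when $G=F_n$. *Q.E.D.*

For the next lemma fix $F,G\in\mathcal P$ and $J\ge1$. Write $t_i=t_i(F)$ and
$$\xi_i=|u_i(t_i,G)-u_i(t_i,F)|+|p_i(t_i,G)-p_i(t_i,F)| .$$

**Lemma A2:** *There is an index $K<J$, depending on $F$ but not on $G$, such that*
$$|t_J(G)-t_J(F)|\le C\sum_{j\le K}4^{j-K}s_j\xi_j+C\sum_{j<J}s_j\xi_j^2 .$$

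**Proof:** Put
$$x_i=\frac{|t_i(G)-t_i(F)|}{s_i},\qquad \zeta_i=|z_i(G)-z_i(F)|,\qquad Y_i=\sum_{j\le i}2^{i-j}\xi_j ,$$
with $x_0=\zeta_{-1}=Y_{-1}=0$. The $Y_i$ are nondecreasing. The functions $u_i$ and $p_i$ are Lipschitz in $t/s_i$, and $g$ and $\eta$ are Lipschitz, all with absolute constants. So (4.4) gives
$$\zeta_i\le2\zeta_{i-1}+C(\xi_i+x_i),\qquad x_{i+1}\le C(x_i+\xi_i+\zeta_i). \tag{A.1}$$
Under any distribution, the total movement of the recursion from step $i$ onward is at most $4s_i$.

Let $I$ be the first $i<J$ with $z_i(F)>1/2$, and let $I=J$ if there is none. Put $K=\min\{I+3,J-1\}$.

*The steps before $I$.* For $i<I$ we have $\eta(z_i(F))=1$ and $p_i(t_i,F)<1/32$. Suppose that $\zeta_i\le1/2$, and that $\xi_i+x_i$ is below a small absolute constant. Then $\eta(z_i(G))=1$, and $p_i(t,G)\le1/16$ for $t$ between $t_i(F)$ and $t_i(G)$. The derivative of $t+s_iu_i(t,G)$ in $t$ is $p_i(t,G)$. Since $s_{i+1}=s_i/8$,
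$$x_{i+1}\le x_i/2+8\xi_i. \tag{A.2}$$
If (A.2) holds at all steps before $i$, then $x_j\le16\sum_{l<j}2^{l-j}\xi_l$ for $j\le i$. The first inequality in (A.1) then gives $\zeta_i\le CY_i$, and also $\xi_i+x_i\le CY_i$. By induction there is an absolute $c>0$ such that
$$i<I\ \text{ and }\ Y_i\le c\quad\Longrightarrow\quad x_{i+1}+\zeta_i\le CY_i. \tag{A.3}$$

*First case: $Y_i>c$ for some $i<I$.* Take the first such $i$. Then $x_i\le Cc$ by (A.3), and so
$$|t_J(G)-t_J(F)|\le s_ix_i+8s_i\le Cs_iY_i^2 .$$

*Second case: $Y_i\le c$ for all $i<I$.* By (A.3), $x_I+\zeta_{I-1}\le CY_{I-1}$. At most four applications of (A.1) give
$$x_{K+1}+\zeta_K\le CY_K .$$
If $K=J-1$, this gives $|t_J(G)-t_J(F)|\le Cs_KY_K$.

Otherwise $K=I+3$, so $z_K(F)>4$ and the recursion for $F$ has stopped. If $z_K(G)\ge2$, the recursion for $G$ has stopped too. If not, then $\zeta_K>2$, and its remaining movement is at most $4s_K\le2s_K\zeta_K$. In either event $|t_J(G)-t_J(F)|\le Cs_KY_K$.

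Thus in all cases
$$|t_J(G)-t_J(F)|\le Cs_KY_K+C\sum_{i<J}s_iY_i^2 .$$
Now $s_KY_K=\sum_{j\le K}4^{j-K}s_j\xi_j$. By the Cauchy–Schwarz inequality, $Y_i^2\le3\sum_{j\le i}6^{i-j}\xi_j^2$. Finally $\sum_{i\ge j}6^{i-j}s_i=4s_j$. These three facts give the conclusion. *Q.E.D.*

**Proof of Proposition 2:** Smoothness follows from Lemma A1 by induction. Weak continuity also follows by induction, because $u_i$ and $p_i$ are then continuous in $F$ and Lipschitz in $t$. We have $|t_J|\le3\sum_is_i\le4a$, and the bound on $\mathcal M$ was shown in Section 4.1.

Once $F$ is fixed, $\xi_j$ is the sum of the changes in two functionals of the form (3.1), with $m=m_j$ and kernels bounded by $3$. Take $G=F_n$ and $\epsilon=n^{-\alpha}$. Since $\alpha\le1/2$ and $m_j^\alpha\le C8^j$, Proposition 1 gives
$$(E_F\,\xi_j^2)^{1/2}\le C\min\{1,(m_j/n)^\alpha\}\le C\min\{1,8^j\epsilon\}.$$
By Lemma A2,
$$E_F|t_J(F_n)-t_J(F)|\le Ca\epsilon\sum_{j\le K}4^{j-K}+Ca\sum_{j\ge0}8^{-j}\min\{1,64^j\epsilon^2\}\le Ca\epsilon .$$

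Now let $\alpha=1/2$, so that $\sqrt{m_j}\le C8^j$. The same calculation with $\epsilon=\chi(G,F)$ gives the second bound defining $\Lambda$. For the third, take $G=F_{\tau,w}$ in Lemma A2, divide by $\tau$, take the supremum over $\tau$, and integrate. By Proposition 1 the result is at most
$$C\sum_{j\le K}4^{j-K}s_j\sqrt{m_j}+C\sum_js_j\le Ca .$$
*Q.E.D.*

## Appendix B: Asymptotic linearity in mean square

The first part of the next proof is the method of intersecting median intervals in Devroye et al. (2016).

**Lemma B1:** *Under Assumption 2 there are bounded symmetric $h_n$ and numbers $\rho_n\downarrow0$ satisfying (4.5). If $\mathcal M$ is totally bounded in total variation, the $h_n$ can be taken continuous.*

**Proof:** Let $b_0=\sup_{\mathcal M}|\theta|$. Truncating $\hat\theta_n$ at $\pm(b_0+1)$ preserves Assumption 2. There is then $c\ge2b_0+2$ such that $\Pr_F(|\hat\theta_n-\theta(F)|>c/\sqrt n)\le1/8$ for all $n$ and all $F\in\mathcal M$.

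For $b=1,\dots,n$, form $b$ disjoint blocks of size $\lfloor n/b\rfloor$. Let $I_b$ be the closed interval of half-length $c\sqrt{2b/n}$ centered at a median of the block estimates. By Hoeffding's inequality, $\Pr_F(\theta(F)\notin I_b)\le e^{-b/4}$. The interval $I_n$ always contains $\theta(F)$.

Let $\hat\mu$ be the midpoint of $\bigcap_{b\ge b^*}I_b$, where $b^*$ is the smallest index for which this set is nonempty. Put $M_n=\sqrt n\,|\hat\mu-\theta(F)|$. If $\theta(F)\in I_{b'}$ for all $b'\ge b$, then $\hat\mu\in I_b$. Hence
$$\Pr\nolimits_F\big(M_n>2c\sqrt{2b}\big)\le5e^{-b/4}\quad(b\le n),\qquad M_n\le2c\sqrt{2n}.$$
So $M_n^2$ is uniformly integrable over $n$ and $F$. The same is true of $Z_n^2$, where $Z_n=n^{-1/2}\sum_i\psi_F(W_i)$. To see this, split $\psi_F$ into a bounded centered part and a part with small $L^2$ norm.

Choose $r_n\in(0,1]$ with $r_n\to0$ and $\sup_{\mathcal M}\Pr_F(|R_n|>r_n)\le r_n$. Put $K_n=3r_n^{-1/4}$. Let $h_n$ be the point of $[\hat\mu-K_n/\sqrt n,\ \hat\mu+K_n/\sqrt n]$ nearest to $\hat\theta_n$. On the event
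$$\mathcal E_n=\{|R_n|\le r_n,\ |Z_n|\le K_n/3,\ M_n\le K_n/3\}$$
we have $h_n=\hat\theta_n$, so $|\sqrt n\,(h_n-\theta(F))-Z_n|\le r_n$. Off this event the same quantity is at most $M_n+K_n+|Z_n|$.

Uniform integrability and $K_n^2r_n\to0$ give $K_n^2\Pr_F(\mathcal E_n^c)\to0$. They also give $E_F[(M_n^2+Z_n^2)1(\mathcal E_n^c)]\to0$. Both limits are uniform on $\mathcal M$, which proves (4.5) for a suitable $\rho_n\downarrow0$.

If $\mathcal M$ is totally bounded, so is $\{F^n:F\in\mathcal M\}$. Approximating in $L^2$ under each member of a fine finite net gives a continuous function, with the same bound as $h_n$, that is within $1/n$ of $h_n$ in $L^2(F^n)$ for all $F\in\mathcal M$. In either case, averaging over permutations makes $h_n$ symmetric and does not increase the left side of (4.5). *Q.E.D.*

## Appendix C: The bootstrap and the example with atoms

**Proof of Corollary 1:** Split $T'_F$ into a bounded centered part and a part with uniformly small $L^2$ norm. The central limit theorem in $d_W$ holds uniformly for the bounded part. With part i) of Definition 1 this gives the first limit.

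For the second limit we use resamples of a fixed size, as in Bickel, Götze and van Zwet (1997). Let $F_N$ and $\tilde F_N$ be the empirical distributions of two independent samples of size $N$, and put
$$v_N(F)=\tfrac12\sqrt{\pi N}\,E_F|T(F_N)-T(\tilde F_N)| .$$
The first limit implies that $\epsilon_N=\sup_{F\in\mathcal P}|v_N(F)-\sigma(F)|\to0$. This supremum includes all empirical distributions. For fixed $N$ the functional $v_N$ is a polynomial. By Lemma A1,
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal P}E_F|\sigma(F_n)-\sigma(F)|\le2\epsilon_N .$$
Let $N\to\infty$.

The third limit follows by applying the first at both $F$ and $F_n$, and using $d_W(N(0,\sigma^2),N(0,\tilde\sigma^2))\le|\sigma-\tilde\sigma|$. *Q.E.D.*

**Verification of Example 2:** Write $c=c(F)$. If $c=0$ then $\hat c=0$ almost surely, and we take $\psi_F=0$. Otherwise the Hoeffding decomposition gives
$$\hat c-c=\int u\,dF_n+D_n,\qquad u(w)=2[F(\{w\})-c],$$
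where $|u|\le2\sqrt c$, $\|u\|_F^2\le4c^{3/2}$ and $E_FD_n^2\le4c/n^2$.

Put $\psi_F=u/(3c^{2/3})$. Then $|\psi_F|\le c^{-1/6}$ and $\|\psi_F\|_F\le c^{1/12}$, so this family is uniformly square integrable. For $x\ge0$,
$$\Big|x^{1/3}-c^{1/3}-\frac{x-c}{3c^{2/3}}\Big|\le c^{-5/3}(x-c)^2 .$$

If $c\ge n^{-8/5}$, these bounds give
$$E_F|R_n|\le C\sqrt n\,\big(c^{-1/6}n^{-1}+c^{-2/3}n^{-2}\big)\le Cn^{-7/30}.$$
If $c<n^{-8/5}$, Jensen's inequality gives
$$E_F|R_n|\le2\sqrt n\,c^{1/3}+c^{1/12}\le3n^{-1/30}.$$
So Assumption 2 holds on $\mathcal P$. *Q.E.D.*

## References

Austern, M. and V. Syrgkanis (2020): "Asymptotics of the Empirical Bootstrap Method Beyond Asymptotic Normality," arXiv:2011.11248.

Basu, D. (1958): "On Sampling With and Without Replacement," *Sankhyā* 20, 287–294.

Beran, R. (1977): "Minimum Hellinger Distance Estimates for Parametric Models," *Annals of Statistics* 5, 445–463.

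Bickel, P.J., F. Götze and W.R. van Zwet (1997): "Resampling Fewer Than n Observations: Gains, Losses, and Remedies for Losses," *Statistica Sinica* 7, 1–31.

Bickel, P.J. and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A* 50, 381–393.

Cattaneo, M.D. and M. Jansson (2022): "Average Density Estimators: Efficiency and Bootstrap Consistency," *Econometric Theory* 38, 1140–1174.

Chang, W. and A.K. Kuchibhotla (2026): "Sharp Debiasing for Smooth Functional Estimation in Banach Spaces," arXiv:2604.01470.

Devroye, L., M. Lerasle, G. Lugosi and R.I. Oliveira (2016): "Sub-Gaussian Mean Estimators," *Annals of Statistics* 44, 2695–2725.

Efron, B. (1979): "Bootstrap Methods: Another Look at the Jackknife," *Annals of Statistics* 7, 1–26.

Fernholz, L.T. (1983): *von Mises Calculus for Statistical Functionals*, New York: Springer.

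Gill, R.D. (1989): "Non- and Semi-Parametric Maximum Likelihood Estimators and the von Mises Method (Part 1)," *Scandinavian Journal of Statistics* 16, 97–128.

Hampel, F.R. (1971): "A General Qualitative Definition of Robustness," *Annals of Mathematical Statistics* 42, 1887–1896.

Hampel, F.R. (1974): "The Influence Curve and Its Role in Robust Estimation," *Journal of the American Statistical Association* 69, 383–393.

Hoeffding, W. (1948): "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics* 19, 293–325.

Huber, P.J. (1981): *Robust Statistics*, New York: Wiley.

Ichimura, H. and W.K. Newey (2022): "The Influence Function of Semiparametric Estimators," *Quantitative Economics* 13, 29–61; arXiv:1508.01378.

Jaeckel, L.A. (1972): "The Infinitesimal Jackknife," Bell Laboratories memorandum.

Klaassen, C.A.J. (1987): "Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators," *Annals of Statistics* 15, 1548–1562.

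Kohl, M., P. Ruckdeschel and H. Rieder (2010): "Infinitesimally Robust Estimation in General Smoothly Parametrized Models," *Statistical Methods and Applications* 19, 333–354.

Koltchinskii, V. and M. Li (2023): "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv:2310.16129.

Last, G. and M. Penrose (2017): *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

Laurent, B. (1996): "Efficient Estimation of Integral Functionals of a Density," *Annals of Statistics* 24, 659–681.

Newey, W.K. (1994): "The Asymptotic Variance of Semiparametric Estimators," *Econometrica* 62, 1349–1382.

Rao, C.R., P.K. Pathak and V.I. Koltchinskii (1997): "Bootstrap by Sequential Resampling," *Journal of Statistical Planning and Inference* 64, 257–281.

Robins, J., L. Li, E. Tchetgen and A.W. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections* 2, 335–421.

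Tang, Z. and T. Westling (2024): "Consistency of the Bootstrap for Asymptotically Linear Estimators Based on Machine Learning," arXiv:2404.03064.

Van der Vaart, A.W. (1991): "On Differentiable Functionals," *Annals of Statistics* 19, 178–204.

Von Mises, R. (1947): "On the Asymptotic Distribution of Differentiable Statistical Functions," *Annals of Mathematical Statistics* 18, 309–348.

Whitney, H. (1934): "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Transactions of the American Mathematical Society* 36, 63–89.
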